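# Near-optimal observability for neural state-space models with perturbed readouts and roots of unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Gracyk asserts that the Fourier coefficients of a neural state-space model determine its hidden state with high probability. We determine how stably they do so. Consider a stable or marginally stable model with $n$ states and $m$ outputs, observed at $\lceil n/m\rceil$ or more frequencies. We prove that every readout matrix, after a small random perturbation of its entries, recovers the state within a polynomial factor as stably as the best readout with the same number of outputs. The factor is polynomial in the dimension, the sequence length, and the reciprocals of the noise level, the failure probability and a spectral separation parameter. Up to such factors, both readouts attain the value of a scalar extremal problem for the characteristic polynomial. The state matrix may be non-normal, with complex eigenvalues of multiplicity up to $m$. The proof rests on an identity for the Hessian of the log-determinant of the observability matrix.

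**Key words.** State-space models, observability, Fourier transform, roots of unity, smoothed analysis, block Krylov matrix, matrix polynomials, pseudospectrum

## I. Introduction

A linear state-space layer carries a hidden state in $\mathbb C^n$ and exposes $m\le n$ outputs through a readout matrix $C$. It is observable when the outputs determine the initial state. Convolutional implementations (Gu et al., 2022) process sequences through the discrete Fourier transform, so it is natural to study observability frequency by frequency.

The central result of Gracyk (2025), Theorem 4 there, takes this view. It states that a model with distinct eigenvalues, whose Fourier blocks have non-nested kernels, is observable with high probability. No distribution or probability bound is specified, and the author notes that the underlying pigeonhole argument is incomplete. The conclusion also concerns rank alone, whereas reconstruction from noisy outputs depends on a least singular value that can be exponentially small.

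We estimate this singular value from both sides, up to polynomial factors. The readout is arbitrary, for instance a trained one, and the only randomness is a small perturbation of its entries.

### A. Related work

O'Rourke and Touri (2015) and Luh and O'Rourke (2020) prove that random systems satisfy the rank condition. Upper bounds on the least Gramian eigenvalue in terms of the spectrum are due to Pasqualetti et al. (2014) and Olshevsky (2015). Trélat and Zuazua (2026) study its maximization under a rank constraint, in continuous time. With one output and a diagonal state matrix, the problem reduces to a Vandermonde matrix, whose conditioning Shah and Urschel (2026) express through logarithmic potentials.

For several outputs, the closest lower bounds concern block Krylov matrices, which are transposed observability matrices. Write $d=n/m$. Building on Peng and Vempala (2021) and Nie (2022), Chen et al. (2025) prove a bound $(\gamma_1/6)^{6(d-1)}/\mathrm{poly}(n)$, where $\gamma_1$ is the smallest eigenvalue gap. For a related subspace angle, Kressner and Shao (2026) obtain the $m$-th order gap with the optimal exponent $d-1$, settling a conjecture of Shao (2025). Their prefactor is exponential in the number of target eigenvalues. Both bounds assume a real symmetric matrix and a centered Gaussian block. Both see the spectrum through a single gap, so they can be far from the truth on a given instance.

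We borrow several ideas:

- The perturbation model is that of smoothed analysis (Spielman and Teng, 2004).
- Polynomial matrix denominators are classical (Kailath, 1980), and Shao (2025) applies matrix polynomials to random Krylov spaces.
- Our probabilistic step is an elementary form of strong anticoncentration (Kane, 2012).
- Lemma 4 is an analogue of two-point formulas from the theory of tau functions and matrix models; compare Katsnelson and Volok (2004) and Bergère and Eynard (2009). We prove it directly, and know of no earlier use of such a formula to bound a least singular value.
- The device that moves zeros onto a circle in Lemma 6 goes back to Lax (1944).

### B. Contributions

- We prove that every slightly perturbed readout is within a polynomial factor of the best readout with the same $m$. This holds simultaneously for all admissible frequency sets, down to the smallest possible size, and we identify the common value (Theorem 1).
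- We give a deterministic condition for the same conclusion, in terms of two derivatives of a log-determinant (Theorem 2).
- For simple spectra and complex readouts, every local minimizer of a log-determinant loss with weight decay satisfies this condition (Theorem 3).
- As a by-product, we obtain the optimal gap exponent together with a polynomial prefactor, for diagonalizable matrices with arbitrary complex spectra (Theorem 4).

## II. Preliminaries

Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The letter $c$ denotes positive absolute constants, and $\mathbb T$ is the unit circle. Throughout, $d=\lceil n/m\rceil$.

### A. Control theory

After subtracting the response to the known input, the system is
$$h_{t+1}=Ah_t,\qquad y_t=Ch_t,\qquad A\in\mathbb C^{n\times n},\quad C\in\mathbb C^{m\times n}.$$
Let $\mathcal O_L(C)$ be the matrix with block rows $C,CA,\dots,CA^{L-1}$. Let $D(C)$ be the determinant of the first $n$ rows of $\mathcal O_d(C)$. It is a homogeneous polynomial of degree $n$ in $C$, of degree at most $d$ in each entry.

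### B. The neural state-space model

Our $A$ is the discretized state matrix, written $\overline A$ by Gracyk. It may come from the bilinear rule of S4 or from the exponential rule of Mamba (Gu and Dao, 2024) with fixed parameters. For a sequence length $L$, put
$$\omega_j=e^{-2\pi ij/L},\qquad \psi_j(\zeta)=\frac1{\sqrt L}\sum_{t=0}^{L-1}(\omega_j\zeta)^t=\frac{1-\zeta^L}{\sqrt L\,(1-\omega_j\zeta)} .$$
The $j$-th unitary Fourier coefficient of the output is $C\psi_j(A)h_0$. Gracyk's block $CV\Psi^jV^{-1}$ equals $\sqrt L\,C\psi_j(A)$.

For $J\subseteq\{0,\dots,L-1\}$, define the *margin* and the *optimal margin* by
$$\sigma_J(C)=\min_{\|h\|=1}\Big(\sum_{j\in J}\|C\psi_j(A)h\|^2\Big)^{1/2},\qquad \sigma_J^*=\max_{C'\in\mathbb C^{m\times n},\ \|C'\|\le1}\sigma_J(C').$$
Thus $1/\sigma_J(C)$ is the noise amplification of least-squares recovery from the frequencies in $J$. If all frequencies are kept, then $\sigma_J(C)=\sigma_{\min}(\mathcal O_L(C))$. Set
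$$a(\zeta)=\prod_{j\notin J}(1-\omega_j\zeta),\qquad \mathcal V_J=\{af:\deg f<|J|\}.$$
The $\psi_j$ with $j\in J$ lie in $\mathcal V_J$ and are orthonormal for normalized arc length on $\mathbb T$. They therefore form a basis of $\mathcal V_J$.

### C. Matrix setup

Write $\chi(z)=\det(z-A)$, $R(z)=(z-A)^{-1}$ and $s(z)=\sigma_{\min}(z-A)$. The function $s$ is $1$-Lipschitz. For $0<\eta\le1$, the pseudospectrum is $\Lambda_\eta=\{z:s(z)<\eta\}$. Eigenvalues are counted with algebraic multiplicity.

We call $A$ *$\eta$-separated* if each connected component of $\Lambda_\eta$ contains at most $m$ eigenvalues. We call $(L,J)$ *admissible* if
$$|J|\ge d,\qquad \Lambda_\eta\subseteq\{|z|<1+1/L\},\qquad \overline{\omega_j}\notin\Lambda_\eta\ \text{ for all }j\notin J .$$

Suppose that $|J|\ge d$, the spectral radius is at most $1$, all multiplicities are at most $m$, and no zero of $a$ is an eigenvalue. Then both conditions hold for small $\eta$, even if $A$ has Jordan blocks.

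Suppose in addition that $A$ has an eigenvector matrix of condition number $\kappa$, and that no open disc of radius $\gamma$ contains more than $m$ eigenvalues. By the Bauer–Fike theorem, one may then take
$$\eta=\kappa^{-1}\min\{\gamma/2m,\ 1/L,\ \operatorname{dist}(\text{zeros of }a,\operatorname{spec}A)\}.$$

### D. Noise setup

Let $0<\tau\le 1$. A real or complex random matrix $C$ is *$(\tau,p)$-spread* if its entries are independent, $\mathbb P(\|C\|>1)\le p$, and
$$\mathbb P(|C_{ik}-x|<\tau)\le p\qquad\text{for all }i,k\text{ and all }x\in\mathbb C .$$

The main example is $C=C_0+\varepsilon G$, where $\|C_0\|\le\frac12$ and $\varepsilon\le\frac1{2n}$. If $G$ has independent entries uniform on $[-1,1]$, then $C$ is $(\varepsilon p,p)$-spread for every $p\le1$. The same holds if the entries are uniform on $1/p$ equally spaced points from $-1$ to $1$. Suitably scaled Gaussian noise also qualifies.

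## III. Introductory methods

### A. Full column rank from $d$ frequencies

The question of rank has a classical answer.

**Lemma 1.** If every eigenvalue of $A$ has multiplicity at most $m$, then $D$ is not the zero polynomial. If $D(C)\ne0$, $|J|\ge d$ and $a(A)$ is invertible, then $\sigma_J(C)>0$.

Hence Gracyk's conclusion holds with probability one whenever $C$ has a density. Fewer than $d$ frequencies give fewer than $n$ equations and never suffice.

### B. The kernel condition

Some assumption on the law of $C$ is needed. Let $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with distinct $\lambda_k\in(0,1)$, and let $C=(1,1,0)$. The rows $C\psi_j(A)$ are pairwise non-proportional, so their kernels are not nested. Yet $e_3$ is unobservable. Our results use no kernel condition.

## IV. Theoretical results

All proofs are in the appendix.

### A. Observability with the Fourier transform: near-optimal margins

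Let $Z=\{z:\eta/4\le s(z)\le\eta/2\}$, a compact band around the spectrum. For admissible $(L,J)$, define
$$\Theta_J=\min_{z\in Z}\ \max\Big\{|g(z)|^{1/m}:\ \deg g\le mL,\ \ a^m\chi\text{ divides }g,\ \ \max_{\mathbb T}|g|\le1\Big\}.$$
This number does not involve the readout. It is positive, because $a^m\chi$ has degree at most $mL$ and no zeros in $Z$.

**Theorem 1.** Let $A$ be $\eta$-separated and let $C$ be $(\tau,p)$-spread. With probability at least $1-9n^4p$, every admissible $(L,J)$ satisfies
$$\frac{c\,\tau^3\eta^3}{n^{9/2}L^4}\,\Theta_J\ \le\ \sigma_J(C)\ \le\ \sigma_J^*\ \le\ \frac{300L}{\eta^3}\,\Theta_J .$$
In particular, let $C=C_0+\varepsilon G$ with uniform noise as in Section II-D. Then, with probability at least $1-\delta$, every admissible $(L,J)$ satisfies
$$\sigma_J(C)\ \ge\ \frac{c\,\varepsilon^3\delta^3\eta^6}{n^{33/2}L^5}\ \sigma_J^* .$$

*Remark.* No exponent in these factors depends on $m$ or on $n/m$. Suppose that $L$, $1/\eta$ and $1/\tau$ are polynomial in $n$. Then $\log\sigma_J(C)$ and $\log\sigma_J^*$ both equal $\log\Theta_J+O(\log n)$, however small the margins are.

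*Remark.* At critical sampling, $m|J|=n$, the polynomial $g$ must be a constant multiple of $a^m\chi$. Therefore
$$\Theta_J=\frac{\min_Z|a|\,|\chi|^{1/m}}{\max_{\mathbb T}|a|\,|\chi|^{1/m}} .$$

*Corollary.* Let $A$ be the permutation matrix of an $n$-cycle, $n\ge2$, and let $C$ be $(\tau,p)$-spread. With probability at least $1-9n^4p$,
$$\sigma_{\min}(\mathcal O_d(C))\ge c\,\tau^3n^{-23/2}.$$

This is the permutation model of Gracyk's Theorem 1, observed for the shortest possible time. A bound of the form $\mathrm{gap}^{\,d-1}$ gives only $d^{-\Omega(d)}$ here.

### B. Observability with the log-determinant

Suppose the spectrum is partitioned into groups $\Omega$ of at most $m$ eigenvalues, with spectral projectors $\Pi_\Omega$. Unless stated otherwise, the groups are given by the components of $\Lambda_\eta$. For $K\ge1$, we call $C$ *$K$-regular* if $\|C\|\le1$, $D(C)\neq0$, and the following two conditions hold.

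- **(R1)** For all complex directions $E,F$, the derivatives at $C$ satisfy
$$|\partial_E\log D|\le K\|E\|_F,\qquad |\partial_E\partial_F\log D|\le K^2\|E\|_F\|F\|_F .$$
- **(R2)** For every $\Omega$ and every $v$ in the range of $\Pi_\Omega$, we have $\|v\|\le K\|Cv\|$.

**Theorem 2.** Let $A$ be $\eta$-separated and let $(L,J)$ be admissible.

(a) $\sigma_J^*\le300L\eta^{-3}\,\Theta_J$.

(b) Every $K$-regular $C$ satisfies $\sigma_J(C)\ge c\,\eta^3K^{-3}L^{-4}\,\Theta_J$.

Regularity can be produced by training as well as by noise. Consider the following variant of Gracyk's determinant loss:
$$\mathcal L(C)=-\log|D(C)|+\frac n2\|C\|_F^2,\qquad C\in\mathbb C^{m\times n}.$$

**Theorem 3.** Suppose that each component of $\Lambda_\eta$ contains one eigenvalue, and let $(L,J)$ be admissible. Let $C$ be a critical point of $\mathcal L$ with positive semidefinite Hessian, such as a local minimizer. Then $\|C\|_F=1$ and
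$$\sigma_J(C)\ge c\,\eta^{12}n^{-3}L^{-5}\,\sigma_J^* .$$

### C. Observability with eigenvalue gaps

The next result needs no stability assumption.

**Theorem 4.** Let $A$ be diagonalizable, with spectral radius $\varrho$ and an eigenvector matrix of condition number $\kappa$. Suppose that no open disc of radius $\gamma\in(0,1]$ contains more than $m$ eigenvalues. If $C$ is $(\tau,p)$-spread, then with probability at least $1-9n^4p$,
$$\sigma_{\min}(\mathcal O_d(C))\ \ge\ \frac{c\,\tau^3}{\kappa^2n^{15/2}}\Big(\frac{\gamma}{4\varrho+8}\Big)^{d-1}.$$

*Remark.* The exponent of $\gamma$ is optimal. Take $A$ diagonal with eigenvalues $0,2\gamma,\dots,2(d-1)\gamma$, each of multiplicity at most $m$. The first $d-1$ block rows have a common null vector, so $\sigma_{\min}(\mathcal O_d(C))\le\|C\|(2d\gamma)^{d-1}$.

### D. The role of separation

The comparison with $\sigma_J^*$ cannot be made independent of $\eta$, even for real diagonal matrices.

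**Proposition 1.** Keep all frequencies.

(a) Let $A$ be the nilpotent upper shift, with $m=1$ and $L=n\ge2$. Let $C=\frac12(e_2^T+\varepsilon G)$, where $|G_k|\le1$ and $\varepsilon\le\frac1{2n}$. Then $\sigma_J(C)\le(2\varepsilon)^n$, while $\sigma_J^*\ge1$.

(b) Let $A=\operatorname{diag}(1,x,-x,x^2,-x^2,0)$ with $0<x\le\frac14$, $m=2$ and $L=3$, so that $\eta=x^2/2$ is allowed. Suppose that $\|C\|\le1$ and that columns $2$ and $3$ of $C$ form a matrix with least singular value $\mu>0$. Then $\sigma_J(C)\le2x^3/\mu$, while $\sigma_J^*\ge cx^2$.

## V. Conclusions and limitations

Under our hypotheses, the margin of a perturbed readout is fixed, up to polynomial factors, by the state matrix, the number of outputs and the frequency set. Optimizing the readout can therefore gain only a polynomial factor.

The exponents in these factors have not been optimized. Theorems 1–3 exclude eigenvalues far outside the unit disc and algebraic multiplicities above $m$. Theorem 3 requires complex parameters and a simple spectrum. All results concern time-invariant layers, so the input-dependent parameters of selective Mamba are not covered.

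## References

- M. Bergère and B. Eynard (2009). Determinantal formulae and loop equations. arXiv:0901.3273.
- T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao (2025). Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.
- A. Gracyk (2025). Observability conditions for neural state-space models with eigenvalues and their roots of unity. arXiv:2504.15758.
- A. Gu and T. Dao (2024). Mamba: linear-time sequence modeling with selective state spaces. COLM.
- A. Gu, K. Goel and C. Ré (2022). Efficiently modeling long sequences with structured state spaces. arXiv:2111.00396.
- T. Kailath (1980). *Linear Systems*. Prentice-Hall.
- D. M. Kane (2012). The correct exponent for the Gotsman–Linial conjecture. arXiv:1210.1283.
- V. Katsnelson and D. Volok (2004). Rational solutions of the Schlesinger system and isoprincipal deformations of rational matrix functions II. arXiv:math/0406489.
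- D. Kressner and N. Shao (2026). Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030.
- P. D. Lax (1944). Proof of a conjecture of P. Erdős on the derivative of a polynomial. *Bull. Amer. Math. Soc.* 50.
- K. Luh and S. O'Rourke (2020). Eigenvectors and controllability of non-Hermitian random matrices and directed graphs. arXiv:2004.10543.
- Z. Nie (2022). Matrix anti-concentration inequalities with applications. STOC.
- A. Olshevsky (2015). Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.
- S. O'Rourke and B. Touri (2015). Controllability of random systems: universality and minimal controllability. arXiv:1506.03125.
- F. Pasqualetti, S. Zampieri and F. Bullo (2014). Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control Netw. Syst.* 1.
- R. Peng and S. Vempala (2021). Solving sparse linear systems faster than matrix multiplication. SODA.
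- R. Shah and J. Urschel (2026). On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135.
- N. Shao (2025). A structural bound for cluster robustness of randomized small-block Lanczos. arXiv:2507.10144.
- D. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51.
- E. Trélat and E. Zuazua (2026). Optimal actuator design across ranks and control horizons. arXiv:2609.37081.

## Appendix

### A. Observability via matrix polynomials

Let $\nu_i$ be the number of $k\in\{1,\dots,n\}$ with $k\equiv i\pmod m$. The first $n$ rows of $\mathcal O_d(C)$ are the rows $e_i^TCA^t$ with $t<\nu_i$. We have $\nu_i\in\{d-1,d\}$ and $\sum_i\nu_i=n$.

*Proof of Lemma 1.* First let $A$ be diagonal, with equal eigenvalues listed consecutively. Let column $k$ of $C$ be $e_i$, where $i\equiv k\pmod m$. Output $i$ then sees $\nu_i$ distinct eigenvalues. Up to sign, $D(C)$ is a product of nonzero Vandermonde determinants.

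By rescaling its Jordan form, a general $A$ is similar to matrices arbitrarily close to such a diagonal matrix. The property $D\not\equiv0$ is open in $A$ and invariant under similarity, which proves the first claim.

For the second, the blocks $C\psi_j(A)$ with $j\in J$ have the same joint row space as $\mathcal O_{|J|}(C)\,a(A)$. $\square$

For a matrix polynomial $M(\zeta)=\sum_tM_t\zeta^t$ with $m$ columns, put
$$\langle M\rangle=\langle M\rangle_C=\sum_tM_tCA^t .$$
We have $\langle XM\rangle=X\langle M\rangle$ for constant matrices $X$, and $\langle fM\rangle=\langle M\rangle f(A)$ for scalar polynomials $f$. Hence $\langle M\rangle=0$ implies $\langle SM\rangle=0$ for every matrix polynomial $S$.

We also use the standard growth inequality. A scalar or matrix polynomial of degree at most $k$, bounded by $1$ on a circle of radius $r$, is bounded by $(r'/r)^k$ on the concentric disc of radius $r'\ge r$.

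**Lemma 2.** If $N$ is an $n\times m$ matrix with entries in $\mathcal V_J$ and $\langle N\rangle=I$, then $\sigma_J(C)\ge1/\max_{\mathbb T}\|N\|$. Conversely, if $\sigma_J(C)>0$, there is such an $N$ with $\max_{\mathbb T}\|N\|\le\sqrt L/\sigma_J(C)$.

*Proof.* Write $N=\sum_{j\in J}N^{(j)}\psi_j$. The equation $\langle N\rangle=I$ says that the block row $(N^{(j)})_j$ is a left inverse of the block column $(C\psi_j(A))_j$. Since $\sum_jN^{(j)}N^{(j)*}$ is the mean of $NN^*$ over $\mathbb T$, this left inverse has norm at most $\max_{\mathbb T}\|N\|$. For the converse, take the pseudoinverse and use $\sum_{j\in J}|\psi_j|^2\le L$ on $\mathbb T$. $\square$

**Lemma 3.** Suppose $\langle N\rangle=I$ for some $n\times m$ polynomial $N$. If $M$ is $m\times m$ and $\langle M\rangle=0$, then $\chi$ divides $\det M$.

*Proof.* Since $\zeta-A$ divides $\zeta^t-A^t$, there are matrix polynomials $X,Y$ with $MC=X(\zeta-A)$ and $NC=I+Y(\zeta-A)$. Take determinants in
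$$\begin{pmatrix}-Y&N\\-X&M\end{pmatrix}\begin{pmatrix}\zeta-A&0\\C&I\end{pmatrix}=\begin{pmatrix}I&N\\0&M\end{pmatrix}.\qquad\square$$

### B. The Hessian of the log-determinant

Assume $D(C)\ne0$. Call a matrix polynomial with $m$ columns *short* if its $i$-th column has degree less than $\nu_i$ for every $i$. Then $\langle\cdot\rangle$ is a bijection from short rows onto $\mathbb C^{1\times n}$. So there is a unique short $N$ with $\langle N\rangle=I_n$, and a unique
$$P(\zeta)=\operatorname{diag}(\zeta^{\nu_i})+(\text{short})\qquad\text{with}\qquad\langle P\rangle=0 .$$
Both depend rationally on $C$. The polynomial $\det P$ is monic of degree $n$, so $\det P=\chi$ by Lemma 3.

The coefficients of $N$ form the inverse of the matrix that defines $D$. Jacobi's formula therefore gives
$$\partial_E\log D=\operatorname{tr}\langle N\rangle_E=\operatorname{tr}(\Gamma E),\qquad\Gamma=\sum_tA^tN_t .$$
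Condition (R1) says that $\|\Gamma\|_F\le K$ and $\|\partial_E\Gamma\|_F\le K^2\|E\|_F$.

**Lemma 4.** Let $z,w\notin\operatorname{spec}A$, and put $T=P(z)^{-1}P(w)$. For any $m\times m$ matrix $Y$, and with $E=YCR(w)$,
$$TYT^{-1}=Y+(w-z)\big(CR(z)\Gamma\,Y-Y\,CR(w)\Gamma\big)+(w-z)^2\,CR(z)\,\partial_E\Gamma. \tag{1}$$
Consequently, if $\|C\|\le1$ and (R1) holds, then
$$\|P(z)^{-1}P(w)\|\le\big(1+K|w-z|\,\|R(z)\|\big)\big(1+K|w-z|\,\|R(w)\|\big)\Big|\frac{\chi(w)}{\chi(z)}\Big|^{1/m}. \tag{2}$$

*Proof.* We may assume $z\neq w$. Put $H=P^{-1}P'$, where the prime denotes the derivative in $\zeta$.

*Step 1: behavior at infinity.* We can write $P=U\operatorname{diag}(\zeta^{\nu_i})$, where $U$ is a polynomial in $1/\zeta$ with $U(\infty)=I$. In particular, $U'=O(|\zeta|^{-2})$. Since the $\nu_i$ differ by at most $1$, it follows that
$$H=O(|\zeta|^{-1}),\qquad PYP^{-1}=O(|\zeta|).$$
Also, a polynomial $M$ is short exactly when $MP^{-1}\to0$ at infinity.

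Suppose $\langle M\rangle=0$, and let $S$ be the polynomial part of $MP^{-1}$. Then $M-SP$ is short and $\langle M-SP\rangle=0$. Hence $M=SP$.

*Step 2: a formula for $H$.* The polynomial
$$\Xi_z(\zeta)=\frac{I-P(z)^{-1}P(\zeta)}{z-\zeta} \tag{3}$$
is short, and $\langle\Xi_z\rangle(z-A)=C$. Therefore $\Xi_z=CR(z)N$. Evaluating at $\zeta=z$ gives $H(z)=CR(z)N(z)$. The difference
$$H(z)-CR(z)\Gamma=\sum_tCR(z)(z^t-A^t)N_t$$
is a polynomial in $z$ that vanishes at infinity. Thus
$$H(z)=CR(z)\Gamma. \tag{4}$$

*Step 3: variation of $P$.* Let a dot denote $\partial_E$. Differentiating $\langle P\rangle_C=0$ gives $\langle\dot P\rangle+\langle PY\rangle R(w)=0$, that is,
$$\langle(w-\zeta)\dot P+PY\rangle=0.$$
By Step 1, $S=(w-\zeta)\dot PP^{-1}+PYP^{-1}$ is a polynomial. It is $O(|\zeta|)$ because $\dot P$ is short, and $S(w)=P(w)YP(w)^{-1}$. So, for a constant matrix $S_1$,
$$\dot PP^{-1}=S_1+\frac{P(w)YP(w)^{-1}-PYP^{-1}}{w-\zeta}.$$
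Now $\dot H=P^{-1}(\dot PP^{-1})'P$ and $(PYP^{-1})'=P(HY-YH)P^{-1}$. These give
$$\dot H(z)=\frac{TYT^{-1}-Y}{(w-z)^2}-\frac{H(z)Y-YH(z)}{w-z}.$$
On the other hand, (4) and the resolvent identity give
$$\dot H(z)=YCR(w)R(z)\Gamma+CR(z)\dot\Gamma=\frac{Y(H(z)-H(w))}{w-z}+CR(z)\dot\Gamma .$$
Comparing the two expressions proves (1).

*Step 4: norms.* Choose unit vectors $u,v$ such that $Y=uv^*$ satisfies $\|TYT^{-1}\|=\|T\|\|T^{-1}\|$. Then $\|E\|_F\le\|R(w)\|$. By (1), the product $\|T\|\|T^{-1}\|$ is at most the product of the first two factors in (2). Finally,
$$\|T^{-1}\|^{-1}\le|\det T|^{1/m}=|\chi(w)/\chi(z)|^{1/m}.\qquad\square$$

### C. Observability with the Fourier transform: the upper bound

**Theorem 2(a).** For admissible $(L,J)$, we have $\sigma_J^*\le300L\eta^{-3}\Theta_J$.

*Proof.* Let $\|C\|\le1$ and $\sigma=\sigma_J(C)>0$. Testing on an eigenvector of $A$ shows that $\sigma\le e\sqrt L$. Take $N$ from the converse part of Lemma 2, and fix $z\in Z$. Define
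$$b(\zeta)=\frac1{\sqrt L}\sum_{j\in J}\psi_j(\zeta)+\beta(1-\zeta^L),\qquad\beta=\frac1L\sum_{j\notin J}\frac1{1-\omega_jz}.$$
The polynomial $b$ has degree at most $L$ and is divisible by $a$. Moreover, $b(z)=L^{-1/2}\sum_{j=0}^{L-1}\psi_j(z)=1$.

For $j\notin J$ we have $|1-\omega_jz|\ge s(\overline{\omega_j})-s(z)\ge\eta/2$, so $|\beta|\le2/\eta$. Hence $\|b\|_{L^2(\mathbb T)}\le4/\eta$ and $\max_{\mathbb T}|b|\le6\sqrt L/\eta$. On the circle of radius $1+1/L$ we have $\|R\|\le1/\eta$, so Cauchy's formula gives
$$\|b(A)\|\le4(1+1/L)^{L+1}\eta^{-2}\le22\eta^{-2}.$$

Now set
$$M(\zeta)=b(\zeta)I_m+(\zeta-z)\,C\,b(A)R(z)\,N(\zeta).$$
Then $M(z)=I$ and $\langle M\rangle=Cb(A)+Cb(A)R(z)(A-z)=0$. Every entry of $M$ has degree at most $L$ and is divisible by $a$. Since $a$ and $\chi$ are coprime, Lemma 3 shows that $a^m\chi$ divides $\det M$. On $\mathbb T$,
$$\|M\|\le\frac{6\sqrt L}\eta+3\cdot\frac{22}{\eta^2}\cdot\frac4\eta\cdot\frac{\sqrt L}\sigma\le\frac{300L}{\eta^3\sigma}.$$
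Thus $g=(\eta^3\sigma/300L)^m\det M$ is allowed in the definition of $\Theta_J$, and $|g(z)|^{1/m}=\eta^3\sigma/300L$. Since $z\in Z$ was arbitrary, the claim follows. $\square$

### D. Observability with the Fourier transform: the lower bound

Throughout this section, $(L,J)$ is admissible.

**Lemma 5.** For each component $\Omega$ of $\Lambda_\eta$ containing an eigenvalue, there is a finite union of closed squares in $\Omega$ whose interior contains the eigenvalues in $\Omega$. Its positively oriented boundary $\mathcal C_\Omega$ lies in $Z$. These boundaries have total length at most $96\pi/\eta$.

*Proof.* In a grid of side $\eta/6$, take the squares that meet $\Omega_0=\Omega\cap\{s\le\eta/4\}$. On each of them $s<\eta/2$, so each lies in $\Omega$. Their union contains $\Omega_0$ in its interior, so its boundary lies in $Z$. All the squares lie in the disc of radius $2$. There are therefore at most $144\pi/\eta^2$ of them in total, each of perimeter $2\eta/3$. $\square$

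The next lemma extracts an approximate $m$-th root from the extremal polynomial.

**Lemma 6.** For each $z\in Z$ there is a polynomial $q_z$ of degree at most $|J|-d$, with $q_z(z)=1$, such that
$$\Big|\frac{a(w)q_z(w)}{a(z)}\Big|\,\Big|\frac{\chi(w)}{\chi(z)}\Big|^{1/m}\le\frac{4e^3(8L)^3}{\Theta_J}\qquad\text{for }|w|=1+2/L. \tag{5}$$
Its coefficients can be chosen bounded and measurable in $z$.

*Proof.* Fix $z$, and take an allowed $g=a^m\chi Q$ with $|g(z)|\ge\Theta_J^m$. Then $\deg Q\le k:=m|J|-n$. On the circle $\mathbb T_r$ of radius $r=1+3/L$, the growth inequality gives $|g|\le e^{3m}$.

*Step 1: moving the zeros to $\mathbb T_r$.* Replace each factor $\zeta-\xi$ of $Q$ having $|\xi|<r$ by $(r^2-\bar\xi\zeta)/r$. The result $Q_1$ has no zeros inside $\mathbb T_r$. It satisfies $|Q_1|=|Q|$ on $\mathbb T_r$ and $|Q_1(z)|\ge|Q(z)|$.

For polynomials of degree at most $k$, write $f^\sharp(\zeta)=(\zeta/r)^k\,\overline{f(r^2/\bar\zeta)}$. The rational function $\theta=Q_1^\sharp/Q_1$ has modulus $1$ on $\mathbb T_r$ and no poles inside. So it is either constant or of modulus less than $1$ inside. Choose $|u|=1$ with $u\theta(z)\ge0$, and put
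$$Q_2=Q_1+uQ_1^\sharp=Q_1(1+u\theta).$$
In either case $Q_2$ has no zeros inside $\mathbb T_r$. Since $Q_2^\sharp=\bar uQ_2$, it has degree exactly $k$, and all its zeros lie on $\mathbb T_r$.

Also $|Q_2(z)|\ge|Q(z)|$, and $|Q_2|\le2|Q|$ on $\mathbb T_r$. By the maximum principle, $g_2=a^m\chi Q_2$ satisfies
$$|g_2(w)/g_2(z)|^{1/m}\le2e^3/\Theta_J\qquad(|w|\le r). \tag{6}$$

*Step 2: keeping every $m$-th zero.* List the zeros $\xi_1,\dots,\xi_k$ of $Q_2$ in cyclic order, and put
$$q(\zeta)=\prod_{i=1}^{\lfloor k/m\rfloor}\frac{\zeta-\xi_{im}}{z-\xi_{im}}.$$
Its degree is $\lfloor k/m\rfloor=|J|-d$.

Fix $w$ with $|w|=1+2/L$. For $\xi\in\mathbb T_r$, let $\varphi(\xi)=\log|w-\xi|-\log|z-\xi|$, and put $h=\log8L$. Both distances lie in $[1/L,8]$, and each is monotone on two complementary arcs. So $|\varphi|\le h$, and the positive variation of $\varphi$ around $\mathbb T_r$ is at most $2h$.

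The value $\varphi(\xi_{im})$ exceeds the mean of $\varphi$ over $\xi_{(i-1)m+1},\dots,\xi_{im}$ by at most the positive variation on the arc carrying these points. These arcs do not overlap, and fewer than $m$ zeros are left over. Summing gives
$$\log|q(w)|\le\frac1m\sum_{i=1}^k\varphi(\xi_i)+3h=\frac1m\log\Big|\frac{Q_2(w)}{Q_2(z)}\Big|+3\log8L .$$
Together with (6), this proves (5) with half the stated constant.

For $z'$ near $z$, the polynomial $q/q(z')$ then satisfies (5) at $z'$. A finite cover of $Z$ gives a bounded measurable choice. $\square$

**Theorem 2(b).** If $A$ is $\eta$-separated and $C$ is $K$-regular, then $\sigma_J(C)\ge c\,\eta^3K^{-3}L^{-4}\Theta_J$.

*Proof.* For $z\in Z$, define
$$\Phi_z(\zeta)=\frac{a(\zeta)}{a(z)}\cdot\frac{I-q_z(\zeta)P(z)^{-1}P(\zeta)}{z-\zeta}.$$
The second numerator has degree at most $|J|$ and vanishes at $\zeta=z$. So the entries of $\Phi_z$ lie in $\mathcal V_J$. Since $\langle P\rangle=0$, we have $\langle\Phi_z\rangle=Ca(A)R(z)/a(z)$.

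The function $1/a$ is holomorphic on $\Lambda_\eta$. By the holomorphic functional calculus,
$$N_\Omega=\frac1{2\pi i}\oint_{\mathcal C_\Omega}\Phi_z\,dz\qquad\text{satisfies}\qquad\langle N_\Omega\rangle=C\Pi_\Omega .$$
By (R2), there are matrices $W_\Omega$ with $\|W_\Omega\|\le K$ and $W_\Omega C\Pi_\Omega=\Pi_\Omega$. Then $\widetilde N=\sum_\Omega W_\Omega N_\Omega$ has entries in $\mathcal V_J$, and $\langle\widetilde N\rangle=I$.

Let $|w|=1+2/L$. The function $z\mapsto1/(a(z)(z-w))$ is holomorphic on $\Lambda_\eta$, so the term $I$ in $\Phi_z(w)$ integrates to zero. This leaves
$$N_\Omega(w)=\frac1{2\pi i}\oint_{\mathcal C_\Omega}\frac{a(w)q_z(w)}{a(z)}\,\frac{P(z)^{-1}P(w)}{w-z}\,dz .$$
On the contour, $1/L\le|w-z|\le5$ and $\|R(z)\|\le4/\eta$. Also $\|R(w)\|\le1/\eta$. The first two factors in (2) thus have product at most $126K^2/\eta^2$. Lemma 5 and (5) now give
$$\|\widetilde N(w)\|\le K\cdot\frac{48}\eta\cdot L\cdot\frac{126K^2}{\eta^2}\cdot\frac{4e^3(8L)^3}{\Theta_J}.$$
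By the maximum principle, the same bound holds on $\mathbb T$. Lemma 2 completes the proof. $\square$

### E. Observability with perturbed readouts

**Lemma 7.** Fix a partition of the spectrum into groups of at most $m$ eigenvalues. A $(\tau,p)$-spread $C$ is $K$-regular, with $K=2n^{3/2}/\tau$, with probability at least $1-9n^4p$.

*Proof.* Let $f$ be a polynomial in $r$ of the entries of $C$, of degree at most $k$ in each. We use two facts.

1. If $f\not\equiv0$, then $\mathbb P(f=0)\le rkp$. This follows by induction on $r$, as in the Schwartz–Zippel lemma.
2. For each entry $x$, we have $|\partial_xf|\le(k/\tau)|f|$ except with probability $kp$.

To prove the second fact, condition on the other entries. If the resulting polynomial in $x$ is zero, there is nothing to prove. Otherwise $\partial_xf/f=\sum_i(x-x_i)^{-1}$, summed over at most $k$ roots, and $x$ is within $\tau$ of one of them with probability at most $kp$.

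Apply both facts to $D$, which is nonzero by Lemma 1, and apply the second to each $\partial_yD$. Since $md\le2n$, the total failure probability is at most
$$2mndp+(mn)^2dp\le(4n^2+2n^4)p.$$
Outside this event, for all entries $x,y$,
$$|\partial_x\log D|\le d/\tau,\qquad|\partial_x\partial_y\log D|\le2d^2/\tau^2 .$$
The gradient then has norm at most $\sqrt{mn}\,d/\tau\le K$. The Hessian has norm at most $2mnd^2/\tau^2\le K^2$. This is (R1).

For a group of $k\le m$ eigenvalues, let $U$ be an $n\times k$ basis matrix of the range of $\Pi_\Omega$. Let $C_{[k]}$ consist of the first $k$ rows of $C$. The polynomial $f=\det(C_{[k]}U)$ is nonzero, and has degree at most $1$ in each of $kn$ entries. The partial derivatives of $\log f$ are the entries of $W=U(C_{[k]}U)^{-1}$. Except with probability $2knp$, therefore, $W$ exists and $\|W\|\le n/\tau\le K$. Since $WC_{[k]}v=v$ on the range of $\Pi_\Omega$, this gives (R2) for the group.

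The groups contribute $2n^2p$ in total, and the event $\|C\|>1$ contributes $p$. The sum of all failure probabilities is at most $9n^4p$. $\square$

*Proof of Theorem 1.* Regularity does not involve $(L,J)$. On the event of Lemma 7, Theorem 2 thus applies to all admissible pairs, and $\|C\|\le1$ gives $\sigma_J(C)\le\sigma_J^*$. For the last claim, take $p=\delta/9n^4$ and $\tau=\varepsilon p$. $\square$

*Proof of the corollary.* Here $\chi(z)=z^n-1$, and $s(z)$ is the distance to the $n$-th roots of unity, which are at least $4/n$ apart. Take $\eta=1/n$, $L=d$ and all frequencies.

Each $z\in Z$ has the form $\omega(1+u)$ with $\omega^n=1$ and $x=n|u|\in[\frac14,\frac12]$. Hence
$$|\chi(z)|\ge x-(e^x-1-x)\ge x-x^2\ge3/16.$$
The choice $g=\chi/2$ gives $\Theta_J\ge3/32$. Apply Theorem 1 and use $d\le n$. $\square$

### F. Observability with the log-determinant loss

*Proof of Theorem 3.* At a critical point, $\Gamma=nC^*$. Euler's identity for the homogeneous polynomial $D$ gives $\operatorname{tr}(\Gamma C)=n$. So $\|C\|_F=1$ and $\|\Gamma\|_F=n$.

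The second-order condition reads $\operatorname{Re}\,\partial_E^2\log D\le n\|E\|_F^2$. Multiplying $E$ by a suitable unimodular number gives $|\partial_E^2\log D|\le n\|E\|_F^2$. By polarization,
$$|\partial_E\partial_F\log D|\le n\|E\|_F\|F\|_F.$$

Each spectral projector has the form $\Pi=vu^*$ with $\|v\|=1$. Integrating $R$ over the contour of Lemma 5 gives $\|u\|=\|\Pi\|\le192/\eta^2$. Since $\Pi$ commutes with $A$, we have $D(C(I+t\Pi))=(1+t)D(C)$. Differentiating at $t=0$ yields $u^*\Gamma Cv=1$, and hence $\|Cv\|\ge\eta^2/(192n)$.

Thus $C$ is $K$-regular with $K=192n/\eta^2$. Apply both parts of Theorem 2. $\square$

### G. Observability with eigenvalue gaps

*Proof of Theorem 4.* We have $\|R(z)\|\le\kappa/\operatorname{dist}(z,\operatorname{spec}A)$. Group the eigenvalues by the components $\Omega$ of the union of the open discs of radius $\gamma/2m$ around them. A group with more than $m$ eigenvalues would place $m+1$ of them in an open disc of radius $\gamma$, so no such group exists. Work on the event of Lemma 7.

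The boundaries $\partial\Omega$ have total length at most $\pi n\gamma/m$, and their points are at distance $\gamma/2m$ from the spectrum. Fix such a point $z$. Choose $r\in[\gamma/2,\gamma]$ that differs by at least $\gamma/4n$ from $|\lambda-z|$ for every eigenvalue $\lambda$.

Let $|w-z|=r$. The ratio $|w-\lambda|/|z-\lambda|$ is at most $3m$ for the $m$ eigenvalues nearest to $z$, and at most $2$ for the others. Therefore (2) gives
$$\|P(z)^{-1}P(w)\|\le(1+2mK\kappa)(1+4nK\kappa)\cdot3m\,2^{d-1}\le45m^2nK^2\kappa^2\,2^{d-1}.$$

The polynomial $\Xi_z$ in (3) has degree at most $d-1$, and $\mathbb T$ lies within distance $\varrho+2$ of $z$. By the growth inequality,
$$\max_{\mathbb T}\|\Xi_z\|\le\frac{92m^2nK^2\kappa^2}{\gamma}\Big(\frac{4\varrho+8}\gamma\Big)^{d-1}.$$

With $W_\Omega$ as in Appendix D, put
$$\widetilde N=\sum_\Omega W_\Omega\,\frac1{2\pi i}\oint_{\partial\Omega}\Xi_z\,dz.$$
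Since $\langle\Xi_z\rangle=CR(z)$, we have $\langle\widetilde N\rangle=I$. Moreover,
$$\max_{\mathbb T}\|\widetilde N\|\le46\,mn^2K^3\kappa^2\Big(\frac{4\varrho+8}\gamma\Big)^{d-1}.$$
Apply Lemma 2 with $L=d$ and all frequencies, and substitute $K=2n^{3/2}/\tau$. $\square$

### H. The separation parameter cannot be removed

*Proof of Proposition 1.* (a) The readout $e_1^T$ gives $\mathcal O_n=I$, so $\sigma_J^*\ge1$. For the given $C$,
$$2\,\mathcal O_n(C)=A+\varepsilon\sum_{k=1}^nG_kA^{k-1}.$$
This matrix is within $\frac12$ of $A$, so $n-1$ of its singular values are at least $\frac12$. Its determinant is $(\varepsilon G_1)^n$. Its least singular value is therefore at most $2^{n-1}\varepsilon^n$.

(b) Choose a unit vector $h$ with $h_1=0$ and $Ch=CAh=0$, which is possible because these are four equations in five unknowns. The equation $CAh=0$ gives $\mu x\|(h_2,h_3)\|\le x^2$. Hence
$$\sigma_J(C)\le\|A^2h\|\le x^3/\mu+x^4\le2x^3/\mu .$$

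For the lower bound on $\sigma_J^*$, let the rows of $C'$ be $3^{-1/2}$ times the indicator vectors of $\{1,4,5\}$ and $\{2,3,6\}$. Then $\sqrt3\,\mathcal O_3(C')$ splits into two Vandermonde matrices, with nodes $\{1,x^2,-x^2\}$ and $\{x,-x,0\}$. Their Lagrange polynomials have coefficients of size $O(x^{-2})$, so $\sigma_J(C')\ge cx^2$. $\square$
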